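# Equilibrium Selection by Heterogeneous Learning in Stochastic Routing Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask which Wardrop equilibrium is reached when populations run stochastic mirror descent with learning rates $\theta t^{-\alpha}$ whose exponents differ. Let $\alpha_1$ be the smallest exponent, that of the fastest learners. We prove that every population with $\alpha_1+\alpha>1$ converges almost surely, and that under Gaussian noise its limit can lie near any of its equilibrium flows. The remaining slow populations behave differently. If the fastest learners use Euclidean steps and observe isotropic noise, these populations converge almost surely to the flows that maximize the volume of the set of equilibrium path flows left to the fastest learners, given the limits of the first group. The fastest learners equidistribute over that set. For general mirror maps and nondegenerate noise, the volume is maximal on average up to an explicit condition number. The results hold for every network, any number of time scales, and all continuous, strictly increasing costs.**

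## I. Introduction

In a routing game with strictly increasing costs, the equilibrium determines the total flow on each edge. It does not determine which population uses which edge, so the equilibrium path flows usually form a polytope of positive dimension. Convergence to this polytope says little about any one population.

Krichene, Krichene, Dong and Bayen [10] introduced a model in which each population runs stochastic mirror descent with its own divergence and its own rates $\theta_m t^{-\alpha_m}$. They proved that the expected potential converges to its minimum, and they obtained almost sure convergence to the equilibrium set for common square-summable rates. For such common rates, convergence to a single minimizer is also known, see Doan et al. [5] and Zhou et al. [18]. J. Li et al. [11] show that a deterministic logit process, suitably initialized, selects the equilibrium of maximum entropy. Michailidis et al. [14] observe in simulations that unequal learning rates create disparities between populations.

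In this article, we ask whether the exponents themselves select an equilibrium. We find a sharp threshold. A population with exponent $\alpha>1-\alpha_1$ settles at a random point (Theorem 1). If the fastest learners are isotropic, a population with $\alpha_1<\alpha\le 1-\alpha_1$ is driven to leave them as large a set of equilibrium flows as possible (Theorem 3). This holds whatever its own divergence and noise, and even if its rates are not square-summable. To our knowledge, neither the threshold nor this selection rule has been identified before.

The closest mechanisms come from outside game theory. Z. Li, Wang and Arora [12], building on Katzenberger [9], compute the drift that noise induces along a smooth manifold of minimizers, for one small step size and a finite rescaled horizon. That drift involves third derivatives of the objective, and vanishes for affine costs. In two-temperature Langevin systems, the slow variable feels the free energy of the fast one, see Allahverdyan and Nieuwenhuizen [2] and Alberici et al. [1]. Chaudhari et al. [4] exploit a similar effect in optimization, and Kassing and Miwa [8] prove averaging for dissipative fast dynamics with growing time scale separation. These results do not cover our setting. Here the selecting force comes from the boundary of a polytope and tends to zero with time, and the fast variable has no restoring force along the equilibrium set.

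Our proof replaces the fixed comparator of regret analysis by an optimal transport map. It borrows the determinant–trace argument from the transport proofs of the isoperimetric and Brunn–Minkowski inequalities, due to Gromov and McCann (see [17, Ch. 6]). It also uses test functions adapted to the boundary, as in Dupuis and Williams [6].

Section II defines the model. Section III states the basic inequality, which is proved in the Appendix. Section IV proves the main results, and Section V gives two examples.

## II. The Routing Game and the Learning Model

Each of finitely many populations $m$ has a mass $R_m>0$ and a finite set of paths $\mathcal P_m$ in a directed graph. It chooses a flow in $\mathcal X_m=\{x\in\mathbb R_+^{\mathcal P_m}:\sum_p x_p=R_m\}$. Let $\mathcal P$ be the disjoint union of the $\mathcal P_m$, let $\mathcal X=\prod_m\mathcal X_m$, and let $M$ be the edge–path incidence matrix. Norms and volumes are Euclidean.

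Each edge has a continuous, strictly increasing cost $c_e$. The vector of path losses $\ell(x)=M^\top c(Mx)$ is the gradient of $f(x)=\sum_e\int_0^{(Mx)_e}c_e$. The Wardrop equilibria are the minimizers of $f$ on $\mathcal X$. Since $f$ is strictly convex in the edge flows, they form a polytope
$$\mathcal W=\{x\in\mathcal X: Mx=u^\star\}.$$

### A. Learning model

Population $m$ has a mirror map $\psi_m$ and rates $\theta_m t^{-\alpha}$, with $\theta_m>0$ and its own exponent $\alpha\in(0,1)$. We group the populations into *classes* $j=1,\dots,K$ by exponent, so that $\alpha_1<\dots<\alpha_K$. We write $x_j$ for the flows of class $j$, and $x_{>j}$ for those of the slower classes.

Set $\eta^j_t=t^{-\alpha_j}$ and $\Psi_j=\sum_{m\text{ in class }j}\psi_m/\theta_m$, and let $D_j(y,x)=\Psi_j(y)-\Psi_j(x)-\langle\nabla\Psi_j(x),y-x\rangle$. From a given $x^{(1)}$, the dynamics of [10] are
$$x_j^{(t+1)}=\arg\min_{x_j}\ \big\langle \ell_j(x^{(t)})+\xi_j^{(t)},x_j\big\rangle+\frac1{\eta^j_t}D_j\big(x_j,x_j^{(t)}\big),\tag{1}$$
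where the minimum is over feasible flows. Let $(\mathcal F_t)$ be the filtration of the noise $(\xi^{(t)})$. We assume the following throughout.

*Assumption 1:* (i) Each $\psi_m$ is strongly convex with a Lipschitz gradient on $\mathcal X_m$. (ii) Given $\mathcal F_{t-1}$, the vector $\xi^{(t)}$ has mean zero, and each of its moments is bounded by a constant independent of $t$.

This is stronger than the assumption of [10], but it covers the regularized entropy and Gaussian noise simulated there. Strong convexity gives the usual step bound
$$|x_j^{(t+1)}-x_j^{(t)}|\le C\eta_t^j(1+|\xi^{(t)}|).\tag{2}$$

Call $k\in\mathbb R^{\mathcal P}$ *neutral* if $Mk=0$ and $k$ sums to zero on each $\mathcal P_m$. Let $\Psi_1$ be $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu\le L$. Let $0\le\sigma_-\le\sigma_+$ be constants such that
$$\sigma_-^2|k|^2\le\mathbb E\big[\langle\xi^{(t)},k\rangle^2\mid\mathcal F_{t-1}\big]\le\sigma_+^2|k|^2$$
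for all $t$ and all neutral $k$ supported on class 1. When $\sigma_->0$, define
$$\kappa=\frac{L\sigma_+^2}{\mu\sigma_-^2}\ge1.$$

We call $\kappa=1$ the *isotropic case*. It holds when class 1 runs projected gradient descent with a common $\theta$ and observes independent errors of equal variance on its paths. Any further noise that is a sum of edge perturbations is orthogonal to neutral vectors, and does not change $\kappa$.

### B. Slices and fibers of the equilibrium set

The *slice of level $j$* through $v\in\mathcal W$ is
$$S_j(v)=\{w\in\mathcal W: w_{>j}=v_{>j}\}.$$
A slice of level 1 is called a *fiber*. It consists of all the ways in which class 1 can decompose its edge flows into paths.

Fix a slice $S$ of level $j$. Let $I$ be the set of paths of classes $1,\dots,j$ used by some point of $S$. By convexity, $S^\circ=\{w\in S:w_p>0\ \forall p\in I\}$ is dense in $S$. For $0\le i\le j$, let $N_i$ be the space of neutral vectors supported on the paths of $I$ in classes $1,\dots,i$. Then $S_i(v)=(v+N_i)\cap\mathbb R_+^{\mathcal P}$ for $v\in S$. Define
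$$d=\dim N_1,\qquad V(v)=\operatorname{vol}_d S_1(v),\qquad V^\star=\max_S V.$$
Thus $d$ is the largest dimension of a fiber in $S$, and $V>0$ on $S^\circ$. If $d=0$, we set $V=1$.

By Hoffman's theorem [7], the solution set of a feasible linear system is Lipschitz in the right-hand side, for the Hausdorff distance. Hence the convex sets $S_1(v)-v\subset N_1$ vary continuously. It follows that $v\mapsto\int_{S_1(v)}g$ is continuous on $S$ for every continuous $g$, the integral being with respect to $\operatorname{vol}_d$. In particular, $V$ is continuous.

## III. Dynamics near the Equilibrium Set

We first describe the mechanism informally. Noise makes class 1 diffuse within its fiber, like a gas at a temperature of order $\eta^1_t$. The slower classes position the walls of the fiber, and so they feel a pressure of order $\eta_t^1$. The natural clock of class $j$ is therefore
$$T_j(s,t)=\sum_{\tau=s}^{t-1}\eta^1_\tau\eta^j_\tau,$$
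which is unbounded exactly when $\alpha_1+\alpha_j\le1$.

Let $\rho$ be the smallest of $\alpha_1$, $1-\alpha_K$ and the gaps $\alpha_{j+1}-\alpha_j$. Fix $0<\beta<\rho/4$, requiring also $\beta<\alpha_1-\frac12$ if $\alpha_1>\frac12$.

### A. A fundamental inequality

*Proposition 1:* There is a countable family $\mathcal Z$ of martingale difference sequences, each satisfying $|\zeta_t|\le C_\zeta(1+|\xi^{(t)}|^2)$ for a constant $C_\zeta$, with the following property.

Let $S$ be a slice of level $j$, let $w\in S^\circ$, and let $\varepsilon>0$. Let $g:\mathcal X\to\mathbb R_+$ be continuous. Suppose that either $g=0$, or $d\ge1$ and
$$\int_{S_1(v)}g^d<V(w)\quad\text{for all }v\in S.$$
Put $a=d\sigma_+^2/(2\mu)$ and $b=d\sigma_-^2/(2L)$. Then there exist a continuous $\Phi:\mathcal X\to\mathbb R$, a sequence $\zeta\in\mathcal Z$ and constants $r,n_0>0$ such that
$$\Phi(x^{(t)})-\Phi(x^{(s)})\le\varepsilon+\sum_{\tau=s}^{t-1}\eta^j_\tau\zeta_\tau+\sum_{\tau=s}^{t-1}\eta^1_\tau\eta^j_\tau\big(a-b\,g(x^{(\tau)})+\varepsilon\big)\tag{3}$$
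whenever $n_0\le s\le t$ and, for all $\tau\in[s,t]$, both $\operatorname{dist}(x^{(\tau)},S)\le r$ and $|\xi^{(\tau)}|\le\tau^\beta$. Moreover, if $j\ge2$ or $g=0$, then
$$|\Phi(x)-D_j(w_j,x_j)|\le\varepsilon\quad\text{when }\operatorname{dist}(x,S)\le r.\tag{4}$$

In a regret bound, the second-order term is an error. In (3) it has a useful sign: when $a=b$, it is negative wherever the current fiber is smaller than the fiber of $w$, for a suitable $g$ and small $\varepsilon$. Since (3) holds pathwise and $\mathcal Z$ is countable, we may apply it to slices that depend on the outcome.

### B. Estimates on time windows

Enumerate $\mathcal Z$ and fix $x^\star\in\mathcal W$. Let $G_n$ be the event that, for all $n\le s\le t\le2s$,
$$|\xi^{(s)}|\le s^\beta\qquad\text{and}\qquad\Big|\sum_{\tau=s}^t z_\tau\Big|\le s^\beta\sqrt{t-s+1}.$$
Here $z_\tau$ ranges over $\langle\xi^{(\tau)},x^{(\tau)}-x^\star\rangle$, $\langle\xi^{(\tau)},x^{(\tau)}-x^{(s)}\rangle$, and $\zeta_\tau/C_\zeta$ for the first $s$ members of $\mathcal Z$.

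There are $O(s^2)$ conditions for each $s$. By the Burkholder and Markov inequalities with a high moment, each fails with conditional probability $O(s^{-4})$. Therefore
$$\mathbb P(G_n\mid\mathcal F_{n-1})\ge1-C/n.\tag{5}$$
The events $G_n$ increase, and their union $G$ has probability one.

A *window sequence* consists of intervals $[s_n,t_n]$ with $s_n\to\infty$, and outcomes $\omega_n\in G_{s_n}$, such that $\operatorname{dist}(x^{(s_n)},\mathcal W)\to0$. Quantities in the $n$th window are evaluated at $\omega_n$. A *cluster point* is a subsequential limit of points $x^{(\tau_n)}$ with $\tau_n\in[s_n,t_n]$.

*Lemma 1:* (i) On $G$, $\operatorname{dist}(x^{(t)},\mathcal W)\to0$. All cluster points of a window sequence lie in $\mathcal W$.

(ii) Suppose that $j\ge2$ or $\alpha_1>\frac12$. If $T_j(s_n,t_n)$ is bounded along a window sequence, then for each $\zeta\in\mathcal Z$, the sums $\sum_{\tau=s}^{t-1}\eta^j_\tau\zeta_\tau$ tend to zero uniformly over $s_n\le s\le t\le t_n$.

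The proof is in the Appendix. We deduce that a class cannot move while its clock stands still.

*Lemma 2:* Suppose that $j\ge2$ or $\alpha_1>\frac12$. If $T_j(s_n,t_n)\to0$ along a window sequence, then $\max_{s_n\le\tau\le t_n}|x_j^{(\tau)}-x_j^{(s_n)}|\to0$.

*Proof:* We use downward induction on $j$. Suppose that $x^{(s_n)}\to v$ and $x^{(\tau_n)}\to v'$ along a subsequence, with $\tau_n\in[s_n,t_n]$. We must show that $v'_j=v_j$.

Since $T_i\le T_j$ for $i>j$, the induction hypothesis and Lemma 1(i) place all cluster points of this subsequence in $S=S_j(v)$. So Proposition 1, with $g=0$ and any $w\in S^\circ$, applies for large $n$. Both sums in (3) vanish in the limit, the first by Lemma 1(ii). By (4),
$$D_j(w_j,v_j')\le D_j(w_j,v_j)+3\varepsilon.$$
Letting $\varepsilon\to0$ and $w\to v$ gives $D_j(v_j,v'_j)=0$. ∎

## IV. Convergence and Equilibrium Selection

Let $J$ be the number of classes with $\alpha_1+\alpha_j\le1$. Thus $J=0$ exactly when $\alpha_1>\frac12$.

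### A. Convergence above the threshold

*Theorem 1:* The flows $x^{(t)}_{>J}$ converge almost surely to a limit $x^\infty_{>J}$. In particular, if all exponents exceed $\frac12$, then $x^{(t)}$ converges almost surely to a single Wardrop equilibrium.

If the conditional law of each $\xi^{(t)}$ has full support, then the support of the law of $x^\infty_{>J}$ is the whole set $\{w_{>J}:w\in\mathcal W\}$.

*Proof:* For $j>J$, we have $T_j(s,\infty)\to0$. Fix an outcome in $G$. By Lemma 1(i), any intervals with $s_n\to\infty$ form a window sequence. Lemma 2 then shows that $(x_j^{(t)})$ is Cauchy.

For the second claim, fix $w\in\mathcal W$. The update (1) is continuous in the noise, and it returns $w$ when each class observes the loss $(\nabla\Psi_j(x_j^{(t)})-\nabla\Psi_j(w_j))/\eta_t^j$. So the $\mathcal F_{n-1}$-measurable event $\{|x^{(n)}-w|<1/n\}$ has positive probability. By (5), so does its intersection $A_n$ with $G_n$, for large $n$.

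Fix $\varepsilon>0$. For large $n$, every outcome in $A_n$ satisfies $|x^\infty_{>J}-w_{>J}|\le\varepsilon$. Otherwise, outcomes violating this bound would give a window sequence with $s_n=n$ that contradicts Lemma 2. Hence $w_{>J}$ is in the support. The reverse inclusion follows from Lemma 1(i). ∎

When $J\ge1$, the process therefore approaches the slice
$$S_\infty=\{w\in\mathcal W:w_{>J}=x^\infty_{>J}\},$$
which is all of $\mathcal W$ if $\alpha_1+\alpha_K\le1$. In the rest of this section, $d$, $V$ and $V^\star$ refer to $S_\infty$.

### B. Time averages for general mirror maps

Consider the weighted empirical distributions
$$\pi_t=\frac1{T_J(1,t)}\sum_{\tau<t}\eta^1_\tau\eta^J_\tau\,\delta_{x^{(\tau)}}.$$

*Theorem 2:* Suppose that $J\ge1$ and $\sigma_->0$. Almost surely on $\{d\ge1\}$, every weak limit point $\pi$ of $(\pi_t)$ is supported on $S_\infty$ and satisfies
$$\int\big(V^\star/V\big)^{1/d}\,d\pi\le\kappa.\tag{6}$$
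If $\kappa=1$, then $\pi$ is a mixture of uniform distributions on fibers of volume $V^\star$.

*Proof:* The support claim holds because $T_J(1,t)\to\infty$. Since $(\eta_t^J)^2\le\eta^1_t\eta^J_t$, the series $\sum_t(\eta^J_t/T_J(1,t+1))^2$ converges. The martingale strong law then gives, almost surely,
$$\sum_{\tau<t}\eta^J_\tau\zeta_\tau=o(T_J(1,t))\quad\text{for all }\zeta\in\mathcal Z.$$
Fix such an outcome in $G$.

Let $g\ge0$ be continuous on $S_\infty$, with $\int_Fg^d\le V^\star$ on every fiber $F$, and extend it continuously to $\mathcal X$. Choose $w\in S_\infty^\circ$ with $V(w)>(1-\varepsilon)^dV^\star$. Apply (3) to $(1-\varepsilon)g$ from a fixed large $s$, and divide by $T_J(1,t)$. In the limit, $0\le a-b(1-\varepsilon)\int g\,d\pi+\varepsilon$. Hence
$$\int g\,d\pi\le a/b=\kappa.\tag{7}$$
Taking $g=\min(n,(V^\star/V)^{1/d})$ and letting $n\to\infty$ gives (6).

Now let $\kappa=1$. Then (6) forces $V=V^\star$ $\pi$-almost everywhere. For continuous $\phi$, the function $\tilde\phi(v)=V(v)\phi(v)-\int_{S_1(v)}\phi$ is continuous and has integral zero on every fiber. So (7) gives $\int(1+\varepsilon\tilde\phi)^{1/d}d\pi\le1$ for all small $\varepsilon$ of either sign. Differentiating at zero yields $\int\tilde\phi\,d\pi=0$, that is,
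$$\int\phi\,d\pi=\int\Big(\frac1{V^\star}\int_{S_1(v)}\phi\Big)d\pi(v).\qquad∎$$

### C. Almost sure selection in the isotropic case

We now pass from time averages to the iterates themselves.

*Theorem 3:* Suppose that $J\ge2$ and $\kappa=1$. Then, almost surely,
$$\operatorname{dist}\Big(x^{(t)},\ \arg\max_{S_\infty}V\Big)\to0.$$
In particular, if $\alpha_1+\alpha_K\le1$, the process converges to the equilibria whose fiber has the largest volume.

*Proof:* Fix an outcome in $G$. We may assume $d\ge1$, so that $a=b>0$. Let $x^{(t_n)}\to v$ with $t_n\to\infty$. We show, for $j=J,\dots,1$, that $S_j(v)$ contains a maximizer of $V$. For $j=J$ this holds because $S_J(v)=S_\infty$. For $j=1$ it says that $V(v)=V^\star$, which proves the theorem.

Let $j\ge2$, and suppose that $S=S_j(v)$ contains a maximizer. Then $S$ has the same $N_1$, $d$ and $V^\star$ as $S_\infty$. Let $Y$ be the set of maximizers in $S$. Put $g_0=\min(2,(V^\star/V)^{1/d})$ on $S$, and extend it continuously to $\mathcal X$ with values in $[1,2]$.

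Fix $\Theta>0$, and let $s_n$ be the largest integer with $T_j(s_n,t_n)\ge\Theta$. Since $\alpha_1+\alpha_j\le1$, this integer exists for large $n$ and tends to infinity. Also $T_j(s_n,t_n)\to\Theta$, while $T_i(s_n,t_n)\to0$ for $i>j$. By Lemmas 1 and 2, all cluster points of these windows lie in $S$.

Suppose that $x^{(\tau_n)}\to v'$ along a subsequence, with $\tau_n\in[s_n,t_n]$, and let $y\in Y$. Choose $w\in S^\circ$ with $|w-y|<\varepsilon$ and $V(w)>(1-\varepsilon)^dV^\star$. Apply (3) and (4) on $[\tau_n,t_n]$ with $g=(1-\varepsilon)g_0$. The martingale term vanishes by Lemma 1(ii). Letting $n\to\infty$ along the subsequence, and then $\varepsilon\to0$, we obtain
$$D_j(y_j,v_j)+a\limsup_n\sum_{\tau=\tau_n}^{t_n-1}\eta^1_\tau\eta^j_\tau\big(g_0(x^{(\tau)})-1\big)\le D_j(y_j,v'_j).\tag{8}$$
Since $g_0\ge1$, every cluster point lies in the compact set
$$\mathcal C=\{v'\in S: D_j(y_j,v'_j)\ge D_j(y_j,v_j)\ \text{for all }y\in Y\},$$
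which does not depend on $\Theta$.

Suppose that $S_{j-1}(v)$ contains no maximizer. Then every $y\in Y$ has $y_j\ne v_j$, so $y\notin\mathcal C$. Hence $g_0\ge1+c$ on $\mathcal C$, for some $c>0$ independent of $\Theta$. Taking $\tau_n=s_n$ in (8) gives $ac\Theta\le\max D_j$, which is false for large $\Theta$. This completes the induction. ∎

By the Brunn–Minkowski theorem and its equality case [15], $V^{1/d}$ is concave and the largest fibers are translates of one another. If $\alpha_1+\alpha_K\le1$ and the largest fiber is unique, all the slower classes converge to a deterministic point. This point does not depend on their initial flows, their mirror maps or their noise.

## V. Examples

### A. Three regimes on one network

Two parallel edges with costs $u$ and $2u$ lead from vertex $0$ to vertex $1$. Two parallel edges, each with cost $u$, lead from $1$ to $2$. A through population of unit mass travels from $0$ to $2$, with exponent $\alpha$. A local population of unit mass travels from $0$ to $1$, with exponent $\alpha'\ge\alpha$. Both use projected gradient descent with the same $\theta$, and observe independent standard Gaussian errors on their paths.

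The equilibrium edge flows are $(\frac43,\frac23,\frac12,\frac12)$. At equilibrium, the local flow $y$ on the first edge can take any value in $[\frac13,1]$. Given $y$, the through flows form a nonnegative $2\times2$ table with row sums $(\frac43-y,\,y-\frac13)$ and column sums $(\frac12,\frac12)$. These tables form a segment of length $2\min(\frac43-y,\,y-\frac13)$, which is longest at $y=\frac56$.

| Exponents | Almost sure behavior of $y^{(t)}$ | Theorem |
|---|---|---|
| $\alpha=\alpha'\le\frac12$ | every point of $[\frac13,1]$ is a limit point | 2 |
| $\alpha<\alpha'\le1-\alpha$ | converges to $\frac56$ | 3 |
| $\alpha+\alpha'>1$ | converges to a random limit with support $[\frac13,1]$ | 1 |

The equilibrium of maximum entropy has $y=\frac23$, so the volume rule differs from the entropy rule.

### B. General convex potentials

The guarantees of [10] hold for every convex potential. Theorem 1 does not, even without noise. Let $0<\alpha<\alpha'<1$, and choose an integer $k\ge4$ such that $\gamma=\alpha+(1-\alpha')k/(k-2)<1$. On $[-1,1]\times[0,1]$, define
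$$f(x,y)=y^k(20+z^2),\qquad z=x-\sin\ln y,$$
with $f(x,0)=0$. This function is $C^2$. It is convex, because
$$f_{xx}=2y^k,\qquad|f_{xy}|\le(4k+2)y^{k-1},\qquad f_{yy}\ge(20k^2-28k)y^{k-2}.$$

Run gradient descent from $y_1>0$, with rates $\theta t^{-\alpha}$ for $x$ and $\theta t^{-\alpha'}$ for $y$, where $\theta=1/(50k)$. Since $19ky^{k-1}\le f_y\le25ky^{k-1}$, the iterates stay feasible and $y_{t+1}^{2-k}-y_t^{2-k}\asymp t^{-\alpha'}$. Thus $y_t^{k-2}\asymp t^{\alpha'-1}$, and $\ln y_t\to-\infty$ in steps of size $O(1/t)$.

It follows that $|z_{t+1}|\le(1-ct^{-\gamma})|z_t|+C/t$, so $z_t\to0$. Hence every point of $[-1,1]$ is a limit point of $(x_t)$, even when both exponents exceed $\frac12$.

## VI. Conclusion

Heterogeneous learning rates select among Wardrop equilibria. Populations with $\alpha_1+\alpha>1$ settle at random points. In the isotropic case, the other slow populations maximize the volume available to the fastest learners.

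Several questions remain open. We prove no convergence rates, and for $\kappa>1$ we prove only the averaged bound (6). Theorem 3 also leaves ties between largest fibers unresolved, and gives no selection when every fiber is a point. In those cases, the noise of the second class may produce a further selection.

## Appendix

### A. Proof of Proposition 1

We first prove two lemmas.

*Lemma 3 (Transport):* Let $A\subset\mathbb R^d$ be compact, and let $B\subset\mathbb R^d$ be compact and convex. Let $\gamma\ge0$ be continuous on $A$, with $\int_A\gamma^d<\operatorname{vol}B$. Then there is a smooth convex $\varphi$ on $\mathbb R^d$ with $\nabla\varphi\in B$ and $\Delta\varphi\ge d\,\gamma$ on $A$.

*Proof:* Extend $\gamma$ to a nonnegative continuous function, and take a bounded open $U\supset A$ with $\int_U\gamma^d<\operatorname{vol}B$. Choose $c>0$ with $\int_U(\gamma+c)^d=\operatorname{vol}B$.

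By Brenier's theorem [3], there is a convex $\varphi_0$ whose gradient pushes the density $(\gamma+c)^d1_U$ to the density $1_B$. Since $B$ is compact and convex, we may take $\varphi_0$ finite on $\mathbb R^d$ with all subgradients in $B$. By McCann's change of variables theorem ([13], or [17, Ch. 4]), its Alexandrov Hessian has determinant $(\gamma+c)^d$ almost everywhere in $U$.

By the arithmetic–geometric mean inequality, the trace of this Hessian is at least $d(\gamma+c)$. The distributional Laplacian of a convex function dominates that trace. Convolving $\varphi_0$ with a sufficiently narrow mollifier gives $\varphi$. ∎

Now fix $S$, $w$ and $g$ as in Proposition 1. For $1\le i\le j$, let $E_i$ be the orthogonal complement of $N_{i-1}$ in $N_i$, and let $P_i$ be the orthogonal projection onto $E_i$. For $q\in N_j=\bigoplus_iE_i$, write $q_i=P_iq$, and let $\nabla_i$ be the gradient in $q_i$. We fix bases of the $E_i$ once for each of the finitely many pairs $(j,I)$.

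Viewing $\nabla\Psi_i(x_i)$ as a vector in $\mathbb R^{\mathcal P}$ supported on class $i$, define
$$Q_i(x)=P_i\nabla\Psi_i(x_i),\qquad Q=\sum_{i\le j}Q_i.$$
If $k\in N_i$, then $k-P_ik\in N_{i-1}$ vanishes on class $i$. Therefore
$$\langle Q_i(x),k\rangle=\langle\nabla\Psi_i(x_i),k\rangle\quad\text{for }k\in N_i.\tag{9}$$
If $i$ is the last class in which $v,v'\in S$ differ, then (9) with $k=v-v'$ and strong convexity give $Q_i(v)\ne Q_i(v')$. Hence $Q_1$ is injective on each fiber, and the level sets of $Q_{>i}=\sum_{l>i}Q_l$ in $S$ are exactly the slices of level $i$.

*Lemma 4 (Test functions):* For every $\varepsilon>0$, there are $\delta>0$ and polynomials $h_i(q_i,\dots,q_j)$, $1\le i\le j$, with rational coefficients, such that the following hold at $q=Q(v)$ for every $v\in S$:

(a) $\big(\sum_i\nabla_ih_i\big)_p<v_p-\delta$ for all $p\in I$;

(b) $\frac12\operatorname{tr}(\Sigma\nabla_1^2h_1)<a-bg(v)+\varepsilon$ for every symmetric operator $\Sigma$ on $E_1$ with spectrum in $[\sigma_-^2,\sigma_+^2]$;

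(c) $|h_j-D_j(w_j,v_j)|<\varepsilon$, provided $j\ge2$ or $g=0$.

*Proof:* Let $B=\{k\in N_1:w_p+k_p\ge2\delta\ \forall p\in I\}$. Since $w\in S^\circ$, this compact convex set contains $0$ for small $\delta$, and its volume tends to $V(w)$ as $\delta\to0$. Fix $\delta$ so that $0\in B$ and, if $g\ne0$, $\operatorname{vol}B>\max_v\int_{S_1(v)}g^d$.

Put $B_1=B$, and $B_i=\{0\}$ for $i\ge2$. We will arrange that, for all $i$ and all $v\in S$,
$$\operatorname{dist}\big(P_i(v-w)-\nabla_ih_i(Q(v)),\,B_i\big)<\delta/j.\tag{10}$$
Then $\sum_i\nabla_ih_i$ is at distance less than $\delta$ from $v-w-k$ for some $k\in B$, which gives (a).

*Construction on one slice.* Let $F\subset S$ be a slice of level $i$. For $q\in E_i$, set
$$\chi_F(q)=\max_{v\in F}\big\{\langle q,v-w\rangle-\Psi_i(v_i)\big\}+\Psi_i(w_i).$$
By strict convexity, all maximizers have the same $v_i$. They differ by elements of $N_{i-1}$, so they have the same $P_iv$. Hence $\chi_F$ is convex and $C^1$. By (9), each $v\in F$ is a maximizer for $q=Q_i(v)$, so
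$$\nabla\chi_F(Q_i(v))=P_i(v-w).$$
For $i=j$, we have $F=S$, and (9) also gives $\chi_F(Q_j(v))=D_j(w_j,v_j)$. For $i=1$, strong convexity makes $\nabla\chi_F$ Lipschitz with constant $1/\mu$.

Let $\tilde\chi_F$ be a mollification of $\chi_F$, close enough in $C^1$ that (10) holds on $F$, and also (c) when $i=j$. If $i\ge2$ or $g=0$, set $h_F=\tilde\chi_F$. For $i=1$, we have $0\preceq\nabla^2\tilde\chi_F\preceq1/\mu$, which gives (b) when $g=0$.

If $i=1$ and $g\ne0$, let $A=Q_1(F)$ and $\gamma=(g\circ Q_1^{-1})/L$. Since $Q_1$ is $L$-Lipschitz on $F$,
$$\int_A\gamma^d\le\int_Fg^d<\operatorname{vol}B.$$
Take $\varphi$ from Lemma 3 and set $h_F=\tilde\chi_F-\varphi$. Then (10) holds on $F$, because $\nabla\varphi\in B$. So does (b), because
$$\tfrac12\operatorname{tr}(\Sigma\nabla^2h_F)\le\frac{d\sigma_+^2}{2\mu}-\frac{\sigma_-^2}2\Delta\varphi\le a-bg(v).$$

*Gluing.* Fix $i<j$. The required conditions are (10) and, for $i=1$, (b). The points $v\in S$ at which $h_F$ fails them form a compact set disjoint from $F$. Since $F$ is a level set of $Q_{>i}$, the conditions hold whenever $Q_{>i}(v)$ lies in some open neighborhood of the point $Q_{>i}(F)$.

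Cover $Q_{>i}(S)$ by finitely many of these neighborhoods, take a subordinate smooth partition of unity $(\vartheta_F)$, and set
$$h_i(q)=\sum_F\vartheta_F(q_{>i})\,h_F(q_i).$$
The derivatives of $h_i$ in $q_i$ are convex combinations of those of the $h_F$. The conditions are convex in these derivatives, so they hold on all of $S$. For $i=j$, take $h_j=h_S$.

All the inequalities are strict and hold on a compact set. They therefore survive a close $C^2$ approximation by polynomials with rational coefficients. ∎

*Proof of Proposition 1:* The optimality conditions for (1) read
$$\frac{\nabla\Psi_l(x_l^{(t+1)})-\nabla\Psi_l(x_l^{(t)})}{\eta^l_t}=\big(\lambda^{(t)}+\nu^{(t)}-\ell(x^{(t)})-\xi^{(t)}\big)_l .$$
Here $\lambda^{(t)}\ge0$, $\lambda^{(t)}_px_p^{(t+1)}=0$, and $\nu^{(t)}$ is constant on each $\mathcal P_m$. By (2) and Assumption 1(i), $|\lambda^{(t)}+\nu^{(t)}|\le C(1+|\xi^{(t)}|)$. Each population uses some path, on which $\lambda^{(t)}$ vanishes. This bounds $\nu^{(t)}$, and so $|\lambda^{(t)}|\le C(1+|\xi^{(t)}|)$.

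Define the bounded, $\mathcal F_{t-1}$-measurable vector
$$q^{(t)}=\sum_{l\le i\le j}\frac{\eta^i_t}{\eta^l_t}P_i\nabla\Psi_l(x_l^{(t)})=Q(x^{(t)})+O(t^{-\rho}).$$
Since $E_i$ consists of neutral vectors, $P_i$ annihilates $\ell(x^{(t)})$ and $\nu^{(t)}$. It also annihilates the coordinates of classes above $i$, and the coordinates outside $I$. We may therefore replace $\lambda^{(t)}$ by its restriction to $I$. The ratios $\eta^i_t/\eta^l_t$ with $l\le i$ have increments $O(t^{-1-\rho})$. Thus
$$q^{(t+1)}-q^{(t)}=\sum_{i\le j}\eta^i_tP_i\big(\lambda^{(t)}-\xi^{(t)}\big)+O(t^{-1-\rho}).\tag{11}$$
The costs do not appear in (11), which is why they need not be smooth.

Take the polynomials of Lemma 4, with $\varepsilon/3$ in place of $\varepsilon$. Set $\Phi=h_j\circ Q$. Then (4) follows from (c) for small $r$. Define
$$\Lambda_t=\sum_{i\le j}\frac{\eta^j_t}{\eta^i_t}h_i(q^{(t)})=\Phi(x^{(t)})+O(t^{-\rho}),$$
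$$H_t=\sum_{i\le l\le j}\frac{\eta^l_t}{\eta^i_t}\nabla_lh_i(q^{(t)})=\sum_{i\le j}\nabla_ih_i(Q(x^{(t)}))+O(t^{-\rho}).$$
Let $\Gamma_t=P_1\nabla^2h_1(q^{(t)})P_1$, let $\Sigma_t$ be the conditional covariance of $\xi^{(t)}$, and put
$$\zeta_t=-\langle H_t,\xi^{(t)}\rangle+\tfrac12\eta^1_t\big(\langle\Gamma_t\xi^{(t)},\xi^{(t)}\rangle-\operatorname{tr}(\Gamma_t\Sigma_t)\big).$$
This is a martingale difference sequence with the required bound. It is determined by $j$, $I$ and the rational polynomials. The family $\mathcal Z$ of all sequences of this form is therefore countable.

Suppose now that $|\xi^{(t)}|\le t^\beta$ and $\operatorname{dist}(x^{(t)},S)\le r$, and drop the superscripts on $\lambda$ and $\xi$. Taylor's formula and (11) give
$$\Lambda_{t+1}-\Lambda_t=\eta^j_t\langle H_t,\lambda-\xi\rangle+\tfrac12\eta^1_t\eta^j_t\Big[\langle\Gamma_t(\lambda-\xi),\lambda-\xi\rangle+O(t^{3\beta-\rho})\Big]+O(t^{-1-\rho}).\tag{12}$$
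Indeed, $h_i$ depends only on $q_i,\dots,q_j$. So every second-order term not displayed carries an extra factor of at most $\eta^2_t/\eta^1_t\le t^{-\rho}$. The third-order terms carry an extra factor of at most $\eta_t^1\le t^{-\rho}$.

Let $v\in S$ be nearest to $x^{(t)}$. If $\lambda_p>0$, then $p\in I$ and $x_p^{(t+1)}=0$, so (2) gives $v_p\le r+O(t^{\beta-\rho})$. By (a), $(H_t)_p\le-\delta/2$ when $r$ is small and $t$ is large. The terms of (12) containing $\lambda$ then add up to at most
$$\eta^j_t\Big(-\frac\delta2+O(t^{\beta-\rho})\Big)\sum_p\lambda_p\le0.$$

Similarly, (b) gives $\frac12\operatorname{tr}(\Gamma_t\Sigma_t)\le a-bg(x^{(t)})+2\varepsilon/3$ for small $r$ and large $t$. Since $3\beta<\rho$, we conclude that, for all $t$ beyond a deterministic threshold,
$$\Lambda_{t+1}-\Lambda_t\le\eta^j_t\zeta_t+\eta^1_t\eta^j_t\big(a-bg(x^{(t)})+\varepsilon\big)+O(t^{-1-\rho}).$$
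Summing from $s$ to $t-1$ and replacing $\Lambda$ by $\Phi$ leaves an error $O(s^{-\rho})$, which is at most $\varepsilon$ for large $n_0$. This proves (3). ∎

### B. Proof of Lemma 1

*Proof of (i):* We use a pathwise form of the argument of Shamir and Zhang [16]. Write $\hat\ell^{(\tau)}=\ell(x^{(\tau)})+\xi^{(\tau)}$. The regret bound [10, eq. (12)] states that, for all $z\in\mathcal X$,
$$\sum_{\tau=s}^t\langle\hat\ell_j^{(\tau)},x_j^{(\tau)}-z_j\rangle\le\frac{D_j(z_j,x_j^{(s)})}{\eta^j_s}+C\Big(\frac1{\eta^j_t}-\frac1{\eta^j_s}\Big)+C\sum_{\tau=s}^t\eta^j_\tau|\hat\ell^{(\tau)}|^2.$$
Work on $G_n$, and let $\max(n,t/2)\le s\le t$. Put $k=t-s+1$, and let $\bar f_s$ be the average of $f(x^{(\tau)})$ over $s\le\tau\le t$. Convexity and the definition of $G_n$ give
$$\bar f_s-f(z)\le\frac1k\sum_j\frac{D_j(z_j,x_j^{(s)})}{\eta^j_s}+C\big(t^{-\rho/2}+t^\beta k^{-1/2}\big).\tag{13}$$

If $k\ge t^{2\rho/3}$, we use (13) with $z=x^{(s)}$. Otherwise we use (2), which gives $\bar f_s-f(x^{(s)})\le Ckt^{\beta-\rho}$. In both cases,
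$$\bar f_s-f(x^{(s)})\le Ct^{-\rho/12}.\tag{14}$$
For $s<t$, we have $\bar f_{s+1}-\bar f_s=(\bar f_s-f(x^{(s)}))/(t-s)$. Summing these increments,
$$f(x^{(t)})\le\bar f_s+Ct^{-\rho/12}(1+\ln t).$$

For $n\le t\le2n$, take $s=n$. Then (14) gives $f(x^{(t)})\le f(x^{(n)})+o(1)$. For $t>2n$, take $s=\lceil t/2\rceil$. Then (13) with $z=x^\star$ gives $f(x^{(t)})\le f(x^\star)+o(1)$. Both error terms are deterministic and vanish as $t\to\infty$. The two claims follow from the continuity of $f$ and the compactness of $\mathcal X$.

*Proof of (ii):* Cut $[s,t)$ at the points $u=2^ls$, $l\ge0$. The piece starting at $u$ has length at most $u$. Since $T_j$ is bounded, its length is also at most $Cu^{\alpha_1+\alpha_j}$. For large $n$, the definition of $G_{s_n}$ and summation by parts bound its contribution by
$$Cu^{\beta-\alpha_j+\frac12\min(1,\,\alpha_1+\alpha_j)}.$$
The exponent is at most $\beta-\rho/2<0$ if $j\ge2$. It equals $\beta-\alpha_1+\frac12<0$ if $j=1$ and $\alpha_1>\frac12$. Summing over $l$ gives a bound $O(s_n^{-c})$ with $c>0$. ∎
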